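\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\nolla}{\mathbf{0}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of the $q$-ary List Size Bound in Levenshtein's Sequence Reconstruction Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A word of an $e$-error-correcting $q$-ary code of length $n$ is sent through $N$ channels. Each channel makes at most $e+\ell$ substitution errors, where $\ell\geq1$, and the outputs are distinct. Suppose that $N$ exceeds the size of a Hamming ball of radius $\ell-1$. Junnila, Laihonen and Lehtil\"a proved that, for $q\geq3$ and large $n$, at most $\ell(q-1)+1$ codewords are then consistent with the outputs. We give a short proof, which consists of three applications of one elementary lemma on covering the intersection of two balls by smaller balls. The proof works for every $q\geq2$ and needs only $n\geq \ell-2+(\ell-1)(e+3)q^{2e+1}$, whereas the original bound on $n$ is exponential in $\ell$ and in $q$. The same lemma also yields list size bounds and a decoder for $q$-ary list-error-correcting codes.
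\end{abstract}

\section{Introduction}\label{SecIntro}

In the \emph{sequence reconstruction problem} of Levenshtein \cite{Lev}, a receiver sees several noisy copies of one codeword and tries to recover that codeword. The problem arises, for instance, when data is read from a DNA-based memory, where the alphabet has four symbols. If there are too few copies to identify the codeword, the receiver must settle for a list of candidates, and one asks how long this list can be. As a small example, let all ternary words of length two be codewords, and let each copy contain at most one wrong symbol. The copies $00$ and $11$ leave the two candidates $01$ and $10$, while the copies $00$ and $10$ leave the three candidates $00$, $10$ and $20$.

We first fix the notation. Throughout, $q\geq2$, $n\geq1$, $e\geq0$ and $\ell\geq1$ are integers, and $t=e+\ell$. The \emph{Hamming distance} $d(\bu,\bv)$ of two words of $\Z_q^n$ is the number of coordinates in which they differ, and the \emph{weight} of a word is its distance from the zero word $\nolla$. The \emph{ball} $B_r(\bu)=\{\bz\in\Z_q^n\mid d(\bu,\bz)\leq r\}$ has size
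$$V_q(n,r)=\sum_{k=0}^r\binom{n}{k}(q-1)^k.$$
For $r<0$, the ball is empty and $V_q(n,r)=0$. A code $C\subseteq\Z_q^n$ is \emph{$e$-error-correcting} if distinct codewords are at distance at least $2e+1$. A ball of radius $e$ then contains at most one codeword.

A codeword is sent through $N$ channels, each of which substitutes at most $t$ symbols. The outputs are assumed to be distinct, so they form a set $Y$ of $N$ words. The list of candidates is
$$T(Y)=C\cap\bigcap_{\by\in Y}B_t(\by),$$
and $\LL$ denotes the maximum of $|T(Y)|$ over all such sets $Y$. The two sets $Y$ and $T(Y)$ play symmetric roles:
\begin{equation}\label{EqSym}
T(Y)\subseteq B_t(\by)\ \text{ for every }\by\in Y,\qquad Y\subseteq B_t(\bc)\ \text{ for every }\bc\in T(Y).
\end{equation}

Levenshtein \cite{Lev} found the number of channels that guarantees $\LL=1$, and Yaakobi and Bruck \cite{YB} studied longer lists. For $q=2$ and large $n$, Junnila, Laihonen and Lehtil\"a \cite{JLL21} showed that $V_2(n,\ell-1)+1$ channels give $\LL\leq\ell+1$; see also \cite{JLL24}. Intersections of several $q$-ary balls are studied further in \cite{JLLP}. Our subject is the following theorem for larger alphabets.

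\begin{theorem}[Theorem 10 of \cite{JLL25}]\label{ThmOld}
Let $q\geq3$, $b\geq(\ell(q-1)+1)(2e+2)$ and $n\geq\ell-2+(\ell-1)^22^b(q-1)^{b-1}$. If $C$ is $e$-error-correcting and $N\geq V_q(n,\ell-1)+1$, then $\LL\leq\ell(q-1)+1$.
\end{theorem}

The proof in \cite{JLL25} is the only one that we know of. It uses a counting lemma and a bound on the diameter of the list to find a word $\bw$ within distance $e+1$ of the candidates. It then takes an output word at distance at least $\ell$ from $\bw$. The candidates are counted in a long case analysis, which depends on the size and parity of this distance and on the values of $\ell$ and $q$.

We keep the plan of finding such a word $\bw$ and a distant output word, but we replace all three lemmas of that proof by a single covering lemma. By \eqref{EqSym}, the lemma applies to both $Y$ and $T(Y)$. Two applications to $Y$ produce $\bw$, and one application to $T(Y)$ gives the bound with no case analysis.

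The covering idea has precedents. For binary words and two balls of equal radius, it underlies a decoder of Yaakobi and Bruck \cite[Algorithm 18]{YB}, which flips $\ell$ out of $2\ell-1$ coordinates in which two output words differ. This gives $\LL\leq\binom{2\ell}{\ell}$, as recorded in \cite[Theorem 3]{JLL24}. Moving a centre one symbol at a time is also the branching method of Gramm, Niedermeier and Rossmanith \cite{GNR} for the closest string problem. Our contribution is the observation that a $q$-ary version with unequal radii, applied on both sides of \eqref{EqSym}, gives the exact bound.

The paper is organized as follows. Section~\ref{SecCover} contains the covering lemma. In Section~\ref{SecMain}, we prove Theorem~\ref{ThmOld} for all $q\geq2$ under a weaker assumption on $n$, and we recall why it is tight. Section~\ref{SecList}, which is not needed for that proof, treats list-error-correcting codes and decoding. Section~\ref{SecConclusion} concludes the paper. None of our proofs relies on a cited result.

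\section{Covering the intersection of two balls}\label{SecCover}

In this section, we show that two balls with distant centres meet in a set that a few smaller balls can cover. For positive integers $i$ and $j$, let
$$K(i,j)=\binom{i+j-1}{i}(q-1)^i+\binom{i+j-1}{j}.$$
We need only the facts that
\begin{equation}\label{EqK}
K(1,j)=j(q-1)+1\qquad\text{and}\qquad K(i,j)\leq q^{i+j-1}.
\end{equation}
The inequality holds because $\binom{i+j-1}{j}=\binom{i+j-1}{i-1}$, so that $K(i,j)$ is at most the sum of two terms in the binomial expansion of $(1+(q-1))^{i+j-1}$.

\begin{lemma}\label{LemCover}
Let $r$, $i$ and $j$ be integers with $i,j\geq1$, and let $\bu,\bv\in\Z_q^n$ satisfy $d(\bu,\bv)\geq i+j-1$. Then $B_{r+i}(\bu)\cap B_{r+j}(\bv)$ can be covered by at most $K(i,j)$ balls of radius $r$.
\end{lemma}
\begin{proof}
Fix a set $S$ of $i+j-1$ coordinates in which $\bu$ and $\bv$ differ. As centres, take the words obtained
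\begin{itemize}
\item[(a)] from $\bu$ by changing exactly $i$ of its symbols in $S$, or
\item[(b)] from $\bv$ by replacing exactly $j$ of its symbols in $S$ with those of $\bu$.
\end{itemize}
There are at most $K(i,j)$ such words.

Let $\bz\in B_{r+i}(\bu)\cap B_{r+j}(\bv)$. If $\bz$ differs from $\bu$ in at least $i$ coordinates of $S$, copy $i$ of these symbols of $\bz$ into $\bu$. This gives a centre of type (a) at distance $d(\bz,\bu)-i\leq r$ from $\bz$. Otherwise, $\bz$ agrees with $\bu$, and hence differs from $\bv$, in at least $j$ coordinates of $S$. Copying $j$ of these symbols into $\bv$ gives a centre of type (b) at distance $d(\bz,\bv)-j\leq r$ from $\bz$.
\end{proof}

The lemma and its proof are valid also for $r<0$, in which case they say that the intersection is empty. Thus $\ell=1$ will need no separate treatment.

The length $n$ enters our arguments only through the following standard comparison of ball sizes.

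\begin{lemma}\label{LemVol}
Let $m$ and $A$ be nonnegative integers. If $n\geq m-1+mA$, then
$$V_q(n,m)\geq A(q-1)V_q(n,m-1).$$
\end{lemma}
\begin{proof}
For $1\leq k\leq m$, we have $\binom{n}{k}=\frac{n-k+1}{k}\binom{n}{k-1}\geq A\binom{n}{k-1}$. Multiply by $(q-1)^k$ and sum over $k$. For $m=0$, the right-hand side of the claim is zero.
\end{proof}

\section{The list size with $V_q(n,\ell-1)+1$ channels}\label{SecMain}

We can now prove the main result.

\begin{theorem}\label{ThmMain}
Let $q\geq2$ and $n\geq\ell-2+(\ell-1)(e+3)q^{2e+1}$. If $C$ is $e$-error-correcting and $N\geq V_q(n,\ell-1)+1$, then $\LL\leq\ell(q-1)+1$.
\end{theorem}
\begin{proof}
Let $Y$ be a set of $N$ output words. We may assume that $T(Y)$ contains two distinct codewords $\bc_1$ and $\bc_2$. Then $d(\bc_1,\bc_2)\geq2e+1$ and $Y\subseteq B_t(\bc_1)\cap B_t(\bc_2)$. By Lemma~\ref{LemCover} with $(r,i,j)=(\ell-1,e+1,e+1)$ and by \eqref{EqK}, the set $Y$ is covered by at most $q^{2e+1}$ balls of radius $\ell-1$. Hence one of them, say $B_{\ell-1}(\bw)$, satisfies
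\begin{equation}\label{EqDense}
|Y\cap B_{\ell-1}(\bw)|>\frac{V_q(n,\ell-1)}{q^{2e+1}}\geq(e+3)(q-1)V_q(n,\ell-2).
\end{equation}
The last inequality is Lemma~\ref{LemVol} with $m=\ell-1$ and $A=(e+3)q^{2e+1}$.

Suppose that some $\bc\in T(Y)$ has $d(\bw,\bc)\geq e+2$. Since $Y\subseteq B_t(\bc)$, Lemma~\ref{LemCover} with $(r,i,j)=(\ell-2,1,e+2)$ gives
$$|Y\cap B_{\ell-1}(\bw)|\leq|B_{\ell-1}(\bw)\cap B_t(\bc)|\leq\big((e+2)(q-1)+1\big)V_q(n,\ell-2).$$
This contradicts \eqref{EqDense}. Therefore, $T(Y)\subseteq B_{e+1}(\bw)$.

Finally, as $|Y|>V_q(n,\ell-1)$, some $\by\in Y$ has $d(\bw,\by)\geq\ell$. By Lemma~\ref{LemCover} with $(r,i,j)=(e,1,\ell)$, the set $T(Y)\subseteq B_{e+1}(\bw)\cap B_t(\by)$ is covered by at most $\ell(q-1)+1$ balls of radius $e$. Each of them contains at most one codeword.
\end{proof}

It remains to check that Theorem~\ref{ThmMain} covers every length allowed in Theorem~\ref{ThmOld}.

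\begin{proof}[Proof of Theorem~\ref{ThmOld}]
We have $b\geq4e+4$ and $2(q-1)\geq q$, so
$$2^b(q-1)^{b-1}\geq2q^{b-1}\geq 2q^{2e+2}\cdot q^{2e+1}\geq(e+3)q^{2e+1}.$$
Since also $(\ell-1)^2\geq\ell-1$, the length $n$ satisfies the assumption of Theorem~\ref{ThmMain}.
\end{proof}

\begin{remark}
For $q=4$, $e=1$ and $\ell=2$, Theorem~\ref{ThmMain} applies when $n\geq256$, whereas Theorem~\ref{ThmOld} requires $n\geq2^{28}3^{27}>10^{21}$. For $q=2$, we recover the bound $\ell+1$ of \cite[Theorem 20]{JLL21}. The length required there is polynomial in both $e$ and $\ell$, so for large $e$ that result covers lengths which ours does not.
\end{remark}

Neither the number of channels nor the list size in Theorem~\ref{ThmMain} can be lowered when $n$ is large. The two constructions showing this are due to Junnila, Laihonen and Lehtil\"a, and we include them for completeness.

\begin{proposition}[Theorems 6 and 11 of \cite{JLL25}]\label{PropTight}
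\leavevmode
\begin{itemize}
\item[(i)] If $n\geq e+1$ and $N\leq V_q(n,\ell-1)$, then some $e$-error-correcting code has $\LL\geq\lfloor n/(e+1)\rfloor$.
\item[(ii)] If $n\geq e(q-1)\ell+t$ and $N\leq V_q(n,\ell-1)+1$, then some $e$-error-correcting code has $\LL\geq\ell(q-1)+1$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $C$ consist of $\lfloor n/(e+1)\rfloor$ words of weight $e+1$ whose sets of nonzero coordinates are pairwise disjoint. Then $T(Y)=C$ for every $Y\subseteq B_{\ell-1}(\nolla)$.

(ii) There are $\ell(q-1)+1$ words of length $\ell$ and weight at most one. Extend each of them to length $n$ by placing ones in a block of $e$ further coordinates and zeros elsewhere, using disjoint blocks for different words. The assumption on $n$ leaves room for this. The resulting code $C$ has pairwise distances at least $2e+1$ and weights at most $e+1$. Every codeword is also within distance $\ell+e$ of the word $\by_0=1^\ell0^{n-\ell}$. Hence $T(Y)=C$ for every $Y\subseteq B_{\ell-1}(\nolla)\cup\{\by_0\}$.
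\end{proof}

\section{List-error-correcting codes and decoding}\label{SecList}

In this section, we drop the assumption on the minimum distance. Instead, we fix an integer $a$ with $0\leq a\leq\ell-1$ and assume that
\begin{equation}\label{EqM}
|C\cap B_{e+a}(\bu)|\leq M\quad\text{for every }\bu\in\Z_q^n.
\end{equation}
An $e$-error-correcting code satisfies this with $a=0$ and $M=1$. By a \emph{decoder} for $C$, we mean an algorithm which, given $\bu$, returns at most $M$ codewords, including all those in $B_{e+a}(\bu)$.

Binary codes satisfying \eqref{EqM} were studied in \cite{JLL24}. A majority decoder for them is given in \cite{JLL25}, where the extension to larger alphabets is proposed as a problem. Yu, Sun, Xu, Ge and Schwartz \cite{YSXGS} give a majority-based list-reconstruction algorithm and asymptotic list sizes for $q$-ary channels with burst errors. Here we simply iterate Lemma~\ref{LemCover}, in the manner of the search tree of \cite{GNR}. Let
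$$P(m)=\prod_{k=1}^m\big(k(q-1)+1\big),\qquad P(0)=1.$$

\begin{lemma}\label{LemIter}
Let $m\geq1$, and let $X,Z\subseteq\Z_q^n$ satisfy $d(\bx,\bz)\leq t$ for all $\bx\in X$ and $\bz\in Z$. If no ball of radius $m-1$ contains $Z$, then $X$ can be covered by at most $P(m)$ balls of radius $t-m$.
\end{lemma}
\begin{proof}
The set $Z$ is nonempty, and a ball of radius $t$ around any of its words covers $X$. Suppose that $1\leq k\leq m$ and that $X$ is covered by at most $P(k-1)$ balls of radius $t-k+1$. For each centre $\bw$, choose $\bz\in Z$ with $d(\bw,\bz)\geq k$. By Lemma~\ref{LemCover} with $(r,i,j)=(t-k,1,k)$, the set
$$X\cap B_{t-k+1}(\bw)\subseteq B_{t-k+1}(\bw)\cap B_t(\bz)$$
is covered by at most $k(q-1)+1$ balls of radius $t-k$. The claim follows by induction on $k$.
\end{proof}

As before, \eqref{EqSym} allows us to use this lemma in both directions.

\begin{theorem}\label{ThmList}
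Let $q\geq2$, let $C$ satisfy \eqref{EqM}, and let $N\geq V_q(n,\ell-a-1)+1$.
\begin{itemize}
\item[(i)] For every $n$, we have $\LL\leq P(\ell-a)M$. If $q$, $\ell$ and $M$ are constants, then $T(Y)$ can be computed with at most $P(\ell-a)$ calls to a decoder for $C$ and $O(Nn)$ further operations.
\item[(ii)] If $n\geq\ell-a-2+(\ell-a-1)P(e+a+2)$, then $\LL\leq\big((\ell-a)(q-1)+1\big)M$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) No ball of radius $\ell-a-1$ contains $Y$. By Lemma~\ref{LemIter} with $X=T(Y)$, $Z=Y$ and $m=\ell-a$, the list is covered by at most $P(\ell-a)$ balls of radius $e+a$. This gives the bound.

The proofs of Lemmas~\ref{LemCover} and \ref{LemIter} construct the centres of these balls from $Y$ alone, using a constant number of passes through $Y$. Call the decoder on each centre, and keep the returned codewords that are within distance $t$ of every output word. The codewords kept are exactly those of $T(Y)$. Each pass and each test takes $O(Nn)$ operations.

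(ii) Suppose that no ball of radius $e+a+1$ contains $T(Y)$. Then Lemma~\ref{LemIter} with $X=Y$, $Z=T(Y)$ and $m=e+a+2$, followed by Lemma~\ref{LemVol}, gives
$$N\leq P(e+a+2)\,V_q(n,\ell-a-2)\leq V_q(n,\ell-a-1),$$
a contradiction. Hence $T(Y)\subseteq B_{e+a+1}(\bw)$ for some $\bw$. Choose $\by\in Y$ with $d(\bw,\by)\geq\ell-a$. By Lemma~\ref{LemCover} with $(r,i,j)=(e+a,1,\ell-a)$, the list is covered by at most $(\ell-a)(q-1)+1$ balls of radius $e+a$. The claim follows from \eqref{EqM}.
\end{proof}

For binary $e$-error-correcting codes satisfying \eqref{EqM}, two bounds from \cite{JLL24} are quoted in \cite[Theorems 15 and 16]{JLL25}. The first, $\LL\leq2^{\ell-a}M$, is at least as good as the bound in (i). The second requires $a\geq1$ and large $n$, and its value is at least $(t+1)M$. Part (ii) lowers this to $(\ell-a+1)M$ for large $n$.

\section{Conclusion}\label{SecConclusion}

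One covering lemma for the intersection of two Hamming balls has given the following results for substitution errors, for every $q\geq2$.
\begin{itemize}
\item For $e$-error-correcting codes, $V_q(n,\ell-1)+1$ channels guarantee $\LL\leq\ell(q-1)+1$ whenever $n\geq\ell-2+(\ell-1)(e+3)q^{2e+1}$. This contains the theorem of \cite{JLL25}.
\item For codes with at most $M$ codewords in any ball of radius $e+a$, where $0\leq a\leq\ell-1$, the list has size at most $((\ell-a)(q-1)+1)M$ when $N>V_q(n,\ell-a-1)$ and $n$ is large.
\end{itemize}
We have not determined the smallest length from which the bound $\ell(q-1)+1$ holds. Our condition is linear in $\ell$ but exponential in $e$. The binary result of \cite{JLL21} suggests that a polynomial dependence on $e$ may suffice for every $q$.

\end{document}
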